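# Chained rank regression: Wilcoxon efficiency without symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Walsh-average regression has the efficiency of the Wilcoxon test, provided that the errors are symmetric. We show that symmetry can be replaced by a normalization. Suppose that the conditional density is Lipschitz in the response and Hölder of order $\gamma>1/2$ in a scalar covariate, both in $L^1\cap L^2$. Then there is an essentially unique curve whose errors at neighboring covariate values are balanced in the Mann–Whitney sense. This curve is the usual regression function for symmetric errors and, up to a constant, for identically distributed errors. In general it differs from the conditional mean.

We estimate the curve by chaining two-sample rank statistics and smoothing the result. If it has smoothness $\beta\ge\gamma$, the design density is positive and Lipschitz, and $\gamma>(5\beta+2)/(4\beta+4)$, the estimator is asymptotically normal with the local polynomial bias and the Wilcoxon variance. No symmetry, moments or location–scale structure are required. The variance cannot be lowered for the same bias. The threshold is sharp, because the minimax rate is $n^{-\beta/(2\beta+1)}+n^{-(4\gamma-2)/(4\gamma+1)}$. Scores of higher degree define curves for which the variance decreases to the Fisher bound. For conditional densities with three derivatives in the covariates, the local linear result extends to every dimension.

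*AMS subject classifications:* 62G08, 62G20, 62G35.

*Keywords:* Asymptotic efficiency; Asymmetric errors; Local polynomial regression; Minimax rate; Rank regression.

## 1. Introduction

Let $(T_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(T,Y)$, with $T\in[0,1]$. Most work on robust smoothing starts from the model

$$Y=\mu(T)+\sigma(T)\varepsilon,\tag{1}$$

where $\varepsilon$ is independent of $T$ and has density $g$. The local least squares (LLS) estimator [6] performs poorly when $g$ has heavy tails. The local least absolute deviation (LLAD) estimator resists heavy tails, but its efficiency relative to LLS can be arbitrarily small.

Kai et al. [10] proposed local composite quantile regression as a safe compromise. Feng et al. [7] then introduced local Walsh-average regression (LWAR). It has the bias of LLS, and the error variance is replaced by $\{12(\int g^2)^2\}^{-1}$. By the inequality of Hodges and Lehmann [9], this factor never exceeds $125/108$ times the error variance. Both methods assume that $g$ is symmetric, and Feng et al. identify this assumption as the reason they work.

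LLS and LLAD need no such assumption, because a conditional mean or median can be made zero by subtracting a curve. Symmetry cannot be arranged in this way. Without it, LWAR targets the conditional pseudo-median, whose estimator has no comparable efficiency guarantee [2].

Several remedies are known. Rank and adaptive methods apply to identically distributed errors [12,16], and reweighted composite quantiles remove the bias within model (1) [15]. Recently Young et al. [17] attained the Fisher variance for the conditional mean without symmetry or independence. Their method uses moment conditions and borrows information on the error law from a wider window. In the classes studied here the error law may be rougher than the regression function, and then no such gain is possible for the mean (Remark 3).

We take a different route and look for the normalization that belongs to the Wilcoxon method. Write $\varepsilon_s$ and $\varepsilon_t$ for independent errors at $T=s$ and $T=t$. The normalization is

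$$P(\varepsilon_s<\varepsilon_t)=\tfrac12+o(|t-s|)\qquad\text{as }t\to s.\tag{2}$$

Symmetric errors satisfy (2), as do identically distributed errors. Under the regularity conditions of Section 2 we prove the following.

* Every conditional law of smoothness $\gamma>1/2$ in $t$ satisfies (2) after a curve $m$ is subtracted. The curve is unique up to a constant.
* If $m$ has smoothness $\beta\ge\gamma$ and $\gamma>(5\beta+2)/(4\beta+4)$, then $m$ and its derivatives can be estimated with the bias and variance that LWAR has under symmetry. For local linear fitting the condition is $\gamma>1$.
* No estimator with the same bias has a smaller variance. Below the threshold, no estimator attains even the usual rate of convergence.

Outside the symmetric and identically distributed cases, $m$ is generally not the conditional mean. Comparisons with LLS are then comparisons of the precision with which two measures of trend can be estimated, in the sense of Bickel and Lehmann [2].

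Section 2 describes the curve, the estimator and its asymptotic properties. Section 3 gives the lower bounds, and Section 4 closes with some remarks. The proofs are in Appendix A.

## 2. Chained rank regression

### 2.1. The regression curve

Let $\mathbb X=L^1(\mathbb R)\cap L^2(\mathbb R)$, with norm $\|v\|=\|v\|_1+\|v\|_2$, and write $\langle\psi,v\rangle=\int\psi v$. For a function with values in a Banach space and $k=\lceil\alpha\rceil-1$, the $C^\alpha$ norm is the sum of the supremum norms of the derivatives of orders $0,\dots,k$ and the $(\alpha-k)$-Hölder seminorm of the $k$th derivative.

Let $\pi$ be the density of $T$ and $f_t$ the density of $Y$ given $T=t$. We use the following conditions, with $L\ge3$ and $1/2<\gamma\le2$.

**(C1)** $1/L\le\pi\le L$, and $\pi$ is $L$-Lipschitz.

**(C2)** $\|f_t(\cdot+a)-f_t\|\le L|a|$ and $\int_{-L}^Lf_t\ge7/8$ for all $t$ and $a$.

**(C3)** The map $t\mapsto f_t\in\mathbb X$ has $C^\gamma$ norm at most $L$.

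Fix $q\ge1$. Let $J=(J_1,\dots,J_q)^T$ be the orthonormal Legendre polynomials on $[0,1]$ of degrees $1,\dots,q$, with $J_1(u)=\sqrt{12}\,(u-\frac12)$. For a density $f\in\mathbb X$ with distribution function $F$, put

$$\tau(f)=\int J'(F)f^2,\qquad \varphi_f=\frac{\tau(f)^TJ(F)}{|\tau(f)|^2},\qquad V_q(f)=\frac1{|\tau(f)|^2}.$$

The score $\varphi_f$ is bounded, and

$$\langle\varphi_f,f\rangle=0,\qquad\langle\varphi_f',f\rangle=1,\qquad\langle\varphi_f^2,f\rangle=V_q(f).\tag{3}$$

The main case is $q=1$, which gives the Wilcoxon score and variance:

$$\varphi_f=\frac{F-1/2}{\int f^2},\qquad V_1(f)=\frac1{12(\int f^2)^2}.$$

Combining orthogonal scores in this way is familiar from adaptive rank estimation [1].

To fix an additive constant we use the smoothly trimmed mean $S(f)=S(F)=\int_0^1F^{-1}\,d\Gamma$. Here $\Gamma$ is a fixed smooth distribution function, symmetric about $1/2$ and concentrated on $[1/4,3/4]$.

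**Definition 1.** Errors with conditional densities $g_t$ are *balanced* if, for every $s$,

$$\langle\varphi_{g_s},g_t\rangle=o(|t-s|)\quad\text{as }t\to s,$$

and $\int_0^1S(g_t)\,dt=0$.

For $q=1$ the first requirement is (2).

**Proposition 1.** *Assume (C2) and (C3). Among functions that are Hölder of some order above $1/2$, there is exactly one, $m$, for which $Y-m(T)$ is balanced. It belongs to $C^\gamma$ and is determined by*

$$m(t)-m(s)=\int_s^t\langle\varphi_{f_x},df_x\rangle,\qquad\int_0^1m=\int_0^1S(f_t)\,dt,\tag{4}$$

*where the first integral is a Young integral. Moreover:*

(i) *If each $f_t$ is symmetric about $\mu(t)$, then $m=\mu$.*

(ii) *In model (1), suppose that $\mu$ and $\sigma>0$ are continuously differentiable and that $xg(x)$ is bounded. Then $m=\mu+c_g\sigma+\mathrm{const}$, where $c_g=E\{\varepsilon\varphi_g'(\varepsilon)\}$.*

(iii) *If $q=1$ and $f_t$ is stochastically increasing in $t$, then $m$ is nondecreasing.*

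We call $m$ the *rank regression curve*. It may depend on $q$.

**Remark 1.** Let $q=1$, and let the densities be smooth and positive with quantile functions $Q_t$. Integration by parts in (4) shows that $m'(t)$ is the average of the quantile slopes $\partial_tQ_t(u)$, with weights proportional to $f_t(Q_t(u))$. In part (ii), $c_g=\int xg^2/\int g^2$.

### 2.2. The estimation procedure

Divide $[0,1]$ into $B$ cells $I_1,\dots,I_B$ of length $b=1/B$, with midpoints $t_k$. Split the observations into two folds $e=0,1$ by the parity of their index. Let $\hat F_j^e$ be the empirical distribution function of the responses in cell $j$ and fold $e$.

*Step 1: scores.* From the responses $y_1,\dots,y_N$ in cell $j$ and fold $e$, compute

$$\hat\tau=\frac1{N(N-1)}\sum_{i\ne l}J'\{\hat F_j^e(y_i)\}\,\frac{I(|y_i-y_l|\le N^{-1/2})}{2N^{-1/2}},\qquad\hat\varphi_j^e=\frac{\hat\tau^TJ(\hat F_j^e)}{|\hat\tau|^2}.\tag{5}$$

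This is a window estimate of the kind studied by Schweder [14]. Undefined quantities are set to zero.

*Step 2: increments.* Compare adjacent cells through

$$D_j=\frac14\sum_{e=0}^1\int(\hat\varphi_j^{1-e}+\hat\varphi_{j+1}^{1-e})\,d(\hat F_{j+1}^e-\hat F_j^e).\tag{6}$$

For $q=1$ this is a combination of Mann–Whitney statistics, and it acts as a linearized Hodges–Lehmann estimate of shift.

*Step 3: chaining.* Put $Z_k=\hat c+\sum_{j<k}D_j$, where $\hat c$ is chosen so that $\sum_kZ_k=\frac12\sum_{k,e}S(\hat F_k^e)$.

*Step 4: smoothing.* Apply LLS of degree $p$ to the points $(t_k,Z_k)$. Use bandwidth $h$ and a continuous symmetric density $K$ supported on $[-1,1]$ as the kernel. For $0\le r\le p$ this gives

$$\hat m^{(r)}(t_0)=\sum_kW_kZ_k,$$

with nonrandom weights $W_k$. We call it the *chained rank regression* (CRR) estimator.

Steps 1–3 take $O(n\log n)$ operations by sorting. Turning cells into robust pseudo-responses follows Brown et al. [5], who use cell medians. The use of undersmoothed nuisance estimates from a separate fold follows Newey and Robins [13].

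### 2.3. Asymptotic properties

A sum of $B$ noisy increments might be expected to drift like a random walk. However, the noise of each cell enters two consecutive increments with opposite signs, and it cancels to first order.

Let $f_{(k)}$ be the density of $Y$ given $T\in I_k$, and put

$$\varphi_k=\varphi_{f_{(k)}},\qquad\bar m_k=\frac1b\int_{I_k}m,\qquad\xi_k=\frac12\sum_e\int\varphi_k\,d\hat F_k^e .$$

Given the cells in which the $T_i$ fall, the $\xi_k$ are independent centered averages of bounded variables.

**Theorem 1.** *Assume (C1)–(C3) with $1/2<\gamma<3/2$, and let $nb/\log n\to\infty$. Then*

$$Z_k=\bar m_k+\xi_k+R_k,$$

*and there are events $\Omega_n$ with $P(\Omega_n)\to1$ such that, for large $n$,*

$$\max_kE(R_k^2I_{\Omega_n})\le C\rho_n^2,\qquad\rho_n=b^{2\gamma-1}+n^{-1}b^{-3/2}+n^{-1/2}.$$

*Both statements are uniform over the laws satisfying (C1)–(C3).*

Thus, up to an error $\rho_n$, the data become a regression on $m$ with independent noise of variance $V_q(f_t)$ per observation. If $\gamma\ge5/4$ and $B\asymp n^{1/3}$, the error is of order $n^{-1/2}$.

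For smoothing we add one condition, with $\beta\ge\gamma$.

**(C4)** The rank regression curve has $C^\beta$ norm at most $L$.

Let $\mathcal P(\beta,\gamma,L)$ be the class of laws satisfying (C1)–(C4). Write $\mu_j=\int u^jK$ and $\nu_0=\int K^2$. The equivalent kernel of LLS is

$$K_r(u)=r!\,\boldsymbol e_{r+1}^T\{(\mu_{i+j})_{i,j=0}^p\}^{-1}(1,u,\dots,u^p)^TK(u),$$

where $\boldsymbol e_{r+1}$ is the $(r+1)$th unit vector.

**Theorem 2.** *Let $t_0\in(0,1)$, $h\asymp n^{-1/(2\beta+1)}$ and $B=\lceil\{n/(h\log n)\}^{1/3}\rceil$. Suppose that*

$$\gamma>\gamma^*(\beta):=\frac{5\beta+2}{4\beta+4}.$$

*Then, along every sequence of laws in $\mathcal P(\beta,\gamma,L)$,*

$$\left\{\frac{V_q(f_{t_0})\int K_r^2}{\pi(t_0)\,nh^{1+2r}}\right\}^{-1/2}\Big\{\hat m^{(r)}(t_0)-\sum_kW_km(t_k)\Big\}\to N(0,1)$$

*in distribution.*

The centering is LLS applied to the noiseless curve, so the bias is the usual local polynomial bias. The number of cells is determined by $n$ and $h$, and $\gamma$ need not be known. Note that $\gamma^*(\beta)<5/4$ however smooth $m$ is.

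### 2.4. Asymptotic relative efficiency

Since $\gamma^*(2)=1$, Theorem 2 and a Taylor expansion give the local linear case.

**Corollary 1.** *Suppose that (C1)–(C3) hold with $\gamma>1$ and that $m$ is twice continuously differentiable. With $p=1$, $h\asymp n^{-1/5}$, and $t_0$ and $B$ as in Theorem 2,*

$$\sqrt{nh}\,\Big\{\hat m(t_0)-m(t_0)-\frac12m''(t_0)\mu_2h^2\Big\}\to N\Big(0,\frac{\nu_0V_q(f_{t_0})}{\pi(t_0)}\Big).$$

In model (1), $V_1(f_{t_0})=\sigma^2(t_0)/\{12(\int g^2)^2\}$. This is exactly the variance in Corollary 1 of [7], but $g$ may now be skewed. Model (1) need not hold at all.

Let $f$ satisfy (C2) and have Fisher information $I(f)\le\infty$. Integration by parts shows that $\tau_k(f)$ is the $k$th Legendre coefficient of $-(f'/f)\circ F^{-1}$. Parseval's identity and the inequality in [9] therefore give

$$V_q(f)\le V_1(f)\le\frac{125}{108}\operatorname{var}(f),\qquad V_q(f)\downarrow\frac1{I(f)}\quad\text{as }q\to\infty .$$

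Hence the ratio of the LLS variance to the CRR variance is at least $0.864$ for every law covered by Corollary 1. When the two target curves differ by a constant, the ratio of optimized asymptotic mean squared errors is at least $0.864^{4/5}\approx0.89$, as in [7].

For $q=1$ the variance ratio is $1.23$ for Gumbel errors, $1.5$ for gamma errors of shape 2, and $7.35$ for standard lognormal errors. For the standard Gumbel law, $1/V_q=1-(q+1)^{-2}$ and $I=1$.

### 2.5. Several covariates

Now let $T\in[0,1]^d$. The slope field $A(t)=\langle\varphi_{f_t},\nabla_tf_t\rangle$ need not be a gradient. We reconcile the increments by averaging, as Lehmann [11] did for incompatible shift estimates in the analysis of variance.

There are $d!$ paths from $s$ to $t$ that change each coordinate once, in some order. Let $\Delta(s,t)$ be the average of the line integrals of $A$ along them, and define

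$$m(t)=\int_{[0,1]^d}\{S(f_s)+\Delta(s,t)\}\,ds.\tag{7}$$

For $d=1$ this is (4). Under the assumptions of Proposition 1(i) or (ii), applying that result along coordinate lines shows that $A$ is a gradient and that the same formulas for $m$ hold.

Use cubic cells of side $b$. Let $\hat\Delta_{lk}$ be the sum of the increments (6) from cell $l$ to cell $k$, averaged over the same $d!$ paths. Put

$$Z_k=b^d\sum_l\Big\{\frac12\sum_eS(\hat F_l^e)+\hat\Delta_{lk}\Big\},$$

and let $\hat m$ be the local linear fit to these values with the product kernel.

**Theorem 3.** *Suppose that (C1) and (C2) hold on $[0,1]^d$ and that $t\mapsto f_t\in\mathbb X$ is three times continuously differentiable. Let $h\asymp n^{-1/(4+d)}$ and $b\asymp h/\log n$. Then, at each interior point $t_0$,*

$$\sqrt{nh^d}\,\Big\{\hat m(t_0)-m(t_0)-\frac12\mu_2h^2\operatorname{tr}\nabla^2m(t_0)\Big\}\to N\Big(0,\frac{\nu_0^dV_q(f_{t_0})}{\pi(t_0)}\Big).$$

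## 3. Lower bounds

We return to $d=1$, with $1/2<\gamma\le\min(\beta,2)$ and $t_0\in(0,1)$. The first result shows that $V_q$ is the efficiency bound for the rank regression curve.

**Theorem 4.** *Fix $\pi$ satisfying (C1) and a density $g$ with*

$$\|g\|<L,\qquad\sup_{a\neq0}\|g(\cdot+a)-g\|/|a|<L,\qquad\int_{-L}^Lg>7/8 .$$

*Let $h$ and $W_k$ be as in Theorem 2. Suppose that an estimator $\tilde m$ satisfies*

$$\sqrt{nh^{1+2r}}\,\Big\{\tilde m-\sum_kW_km(t_k)\Big\}\to N(0,v)$$

*along every sequence in $\mathcal P(\beta,\gamma,L)$ with design density $\pi$ and $\sup_t\|f_t-g\|\to0$. Then*

$$v\ge V_q(g)\int K_r^2\big/\pi(t_0).$$

The second result shows that the threshold in Theorem 2 cannot be lowered by any method.

**Theorem 5.** *The minimax rate for estimating $m(t_0)$ over $\mathcal P=\mathcal P(\beta,\gamma,L)$ is*

$$\delta_n=n^{-\beta/(2\beta+1)}+n^{-(4\gamma-2)/(4\gamma+1)}.$$

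*More precisely, for some $c>0$,*

$$\liminf_n\,\inf_{\tilde m}\,\sup_{\mathcal P}P\{|\tilde m-m(t_0)|\ge c\delta_n\}>0 .$$

*Conversely, let $\gamma'=\min(\gamma,5/4)$. The CRR estimator with $p\ge\lceil\beta\rceil-1$, $h\asymp n^{-1/(2\beta+1)}$ and $B\asymp n^{2/(4\gamma'+1)}$ has error $O_p(\delta_n)$, uniformly over $\mathcal P$.*

The second term dominates exactly when $\gamma<\gamma^*(\beta)$. Its lower bound holds even if $m$ is known to be a polynomial of degree at most two.

**Remark 2.** The proof constructs smooth families with $f_0=f_1$ along which $m$ is strictly increasing. For $q=1$ this is a continuous form of the intransitivity of Mann–Whitney comparisons [4]. It follows that no functional of a single law has influence function $\varphi_f$ along all smooth paths. This is why we build the target from increments.

To leading order, the change of $m$ around a small loop is a signed area, which is a quadratic functional involving half a derivative. This explains the second exponent in $\delta_n$, which has the form found by Bickel and Ritov [3] for integrated squared derivatives.

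**Remark 3.** Replace $m$ by the conditional mean in (C4) and Theorem 4, and let $g$ have finite variance and a mean in $(-L,L)$. The same proof gives $v\ge\operatorname{var}(g)\int K_r^2/\pi(t_0)$. Over these classes, therefore, the variance of LLS cannot be improved unless the target is changed.

## 4. Discussion

Under symmetry, LWAR needs only a continuous scale function [7]. Theorems 2 and 5 measure the cost of giving symmetry up: the conditional law must have smoothness $\gamma^*(\beta)$ in the covariate. Above that level, the bias, the variance and the efficiency guarantee are all preserved for the rank regression curve.

At $\gamma=\gamma^*(\beta)$ we have determined the rate but not the best constant. For $d\ge2$ we have not identified the smoothness threshold, and the curve (7) depends on the choice of paths when $A$ is not a gradient. All results are asymptotic and hold for fixed $q$. The finite-sample behavior of CRR remains to be studied.

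## Appendix A. Proofs of theorems

Put $\gamma_0=\min(\gamma,1)$. In the upper bounds, constants depend only on $L,\beta,\gamma,q,p,\Gamma$ and $K$, except in Theorem 3, where the law is fixed. Let $\mathcal D$ be the convex set of densities with $\|f\|\le L$ that satisfy the inequalities in (C2). It contains every $f_t$ and every average of them. Each $f\in\mathcal D$ is absolutely continuous, with $\|f'\|\le L$ and $\|f\|_\infty\le L$.

Define

$$S_L(F)=L-\int_{-L}^L\Gamma\{F(y)\}\,dy.$$

Then $S(F)=S_L(F)$ whenever $F$ gives mass at least $3/4$ to $[-L,L]$.

**Lemma 1.** *On $\mathcal D$ we have $1/L\le|\tau(f)|\le C$. The maps $f\mapsto\varphi_f\in L^\infty$ and $f\mapsto S_L(F)$ are infinitely Fréchet differentiable near $\mathcal D$ in $\mathbb X$. Each derivative is bounded on $\mathcal D$.*

**Proof.** The Cauchy–Schwarz inequality gives $\tau_1(f)\ge\sqrt{12}\,(7/8)^2/(2L)\ge1/L$. The map $f\mapsto F$ is bounded and linear from $\mathbb X$ to $L^\infty$. Hence $J(F)$ and $\tau(f)$ are continuous polynomials in $f$. It remains to note that $\Gamma$ is smooth and that $x\mapsto x/|x|^2$ is smooth away from zero. $\square$

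In particular, $u_t=\varphi_{f_t}$ has bounded $C^\gamma$ norm as a path in $L^\infty$.

**Proof of Proposition 1.** We use Young's theorem [18], in the Banach space form of [8, Chapter 4]. If $u$ and $v$ are $\alpha$-Hölder paths with $\alpha>1/2$, paired by a bounded bilinear form, then $\int\langle u,dv\rangle$ exists and

$$\Big|\int_s^t\langle u,dv\rangle-\langle u_s,v_t-v_s\rangle\Big|\le C\|u\|_{C^\alpha}\|v\|_{C^\alpha}|t-s|^{2\alpha}.$$

Define $m$ by (4). Since $\langle u_s,f_s\rangle=0$,

$$m(t)-m(s)=\langle u_s,f_t\rangle+O(|t-s|^{2\gamma_0}).\tag{A.1}$$

This gives $m\in C^\gamma$ for $\gamma\le1$. For $\gamma>1$, use $m'=\langle u_t,\partial_tf_t\rangle$.

Let $\mu$ be Hölder of some order above $1/2$. Put $g_t=f_t(\cdot+\mu(t))$ and $a=\mu(t)-\mu(s)$. Then

$$\langle\varphi_{g_s},g_t\rangle=\int\varphi_{f_s}(y-a)f_t(y)\,dy .$$

By (3), (C2), (C3) and $\|\varphi_{f_s}'\|_2\le C$, the derivative of the right side in $a$ is

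$$-\langle\varphi_{f_s}',f_t(\cdot+a)\rangle=-1+O(|a|+|t-s|^{\gamma_0}).$$

Together with (A.1), this gives

$$\langle\varphi_{g_s},g_t\rangle=(m-\mu)(t)-(m-\mu)(s)+o(|t-s|).$$

The first requirement of Definition 1 thus holds exactly when $m-\mu$ is constant. Since $S(g_t)=S(f_t)-\mu(t)$, the second requirement forces that constant to be zero.

For (i), the center $\mu(t)=S(f_t)$ is $\gamma_0$-Hölder. If $g$ is symmetric about zero, then $\tau_k(g)=0$ for even $k$, so $\varphi_g$ is odd. Symmetric errors are therefore balanced.

For (ii),

$$\langle u_s,f_t\rangle=\sigma(s)\,E\varphi_g\Big\{\frac{\mu(t)-\mu(s)+\sigma(t)\varepsilon}{\sigma(s)}\Big\}.$$

The function $(1+|x|)\varphi_g'(x)$ is bounded and continuous, so we may differentiate under the expectation. The derivative at $t=s$ is $\mu'(s)+c_g\sigma'(s)$, and (A.1) gives the claim.

For (iii), $u_s$ is nondecreasing in the response, so $\langle u_s,f_t\rangle\ge0$ for $t>s$. Sum (A.1) over partitions whose mesh tends to zero. $\square$

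**Lemma 2.** *Assume (C1)–(C3) with $\gamma<3/2$. Uniformly in $k$,*

$$\sum_{j<k}\tfrac12\langle\varphi_j+\varphi_{j+1},f_{(j+1)}-f_{(j)}\rangle=\bar m_k-\bar m_1+O(b^{2\gamma-1}).$$

**Proof.** A bar denotes an unweighted average over a cell. By (C1), (C3) and a second-order Taylor expansion based on Lemma 1,

$$\|f_{(j)}-\bar f_j\|\le Cb^{1+\gamma_0},\qquad\|\varphi_j-\bar u_j\|_\infty\le Cb^{2\gamma_0}.\tag{A.2}$$

Replacing each $\varphi_j$ by $\bar u_j$ changes the sum by $O(b^{3\gamma_0-1})$. Summation by parts shows that then replacing each $f_{(j)}$ by $\bar f_j$ changes it by $O(b^{2\gamma_0})$. Both errors are $O(b^{2\gamma-1})$. It remains to treat $\sum_{j<k}\langle U_j,\bar f_{j+1}-\bar f_j\rangle$, where $U_j=(\bar u_j+\bar u_{j+1})/2$.

*Case $\gamma\le1$.* Take $s=jb$ in (A.1) and average over $t$ in the two adjacent cells. This gives

$$\bar m_{j+1}-\bar m_j=\langle u_{jb},\bar f_{j+1}-\bar f_j\rangle+O(b^{2\gamma}).$$

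Since $\|U_j-u_{jb}\|_\infty\le Cb^\gamma$, summing over $j$ proves the claim.

*Case $\gamma>1$.* Let $\Lambda_j(t)=(1-|t-jb|/b)_+$. For any continuously differentiable path $v$ we have $\bar v_{j+1}-\bar v_j=\int\Lambda_j\dot v$, where a dot denotes differentiation in $t$. The remaining error is therefore $\mathcal E(u,f)$, where $\mathcal E$ is the bilinear form

$$\mathcal E(u,v)=\sum_{j<k}\int\Lambda_j(t)\langle U_j-u_t,\dot v_t\rangle\,dt .$$

Write $[v]_1=\sup\|\dot v\|$ and $[v]_2=[v]_1+\sup\|\ddot v\|$. We claim that, for general paths $u$ and $v$,

$$|\mathcal E(u,v)|\le C\min\{b[u]_1[v]_1,\;b^2[u]_2[v]_1,\;b^2[u]_1[v]_2\}.\tag{A.3}$$

The first bound is immediate.

For the second, $U_j=u_{jb}+O(b^2[u]_2)$. On the cells $I_2,\dots,I_{k-1}$, the error bound for linear interpolation then gives $\sum_j\Lambda_j(U_j-u)=O(b^2[u]_2)$. The two end cells contribute $O(b^2[u]_1[v]_1)$.

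For the third, replace $\dot v_t$ by $\dot v_{jb}$ in the $j$th term, at a total cost $O(b^2[u]_1[v]_2)$. Put $d_j=\int_{I_j}(\frac12-\Lambda_j)u$. The weight integrates to zero on $I_j$, so $\|d_j\|\le b^2[u]_1$. Moreover,

$$\int\Lambda_j(U_j-u)=d_j-d_{j+1}.$$

Summation by parts now gives the third bound.

Extend $\dot u$ and $\dot f$ as constants outside $[0,1]$, and mollify at scale $\ell\le2$. The resulting paths satisfy

$$[u-u^\ell]_1+[f-f^\ell]_1\le C\ell^{\gamma-1},\qquad[u^\ell]_2+[f^\ell]_2\le C\ell^{\gamma-2}.$$

By (A.3),

$$\mathcal E(u,f)-\mathcal E(u^b,f^b)=\mathcal E(u-u^b,f-f^b)+\mathcal E(u-u^b,f^b)+\mathcal E(u^b,f-f^b)=O(b^{2\gamma-1}),$$

and

$$\mathcal E(u^\ell,f^\ell)-\mathcal E(u^{2\ell},f^{2\ell})=\mathcal E(u^\ell-u^{2\ell},f^\ell)+\mathcal E(u^{2\ell},f^\ell-f^{2\ell})=O(b^2\ell^{2\gamma-3}).$$

Since $2\gamma<3$, the last bounds sum to $O(b^{2\gamma-1})$ over $\ell=b,2b,4b,\ldots\le1$. Finally, $\mathcal E(u^\ell,f^\ell)=O(b^2)$ for $\ell\in(1,2]$. $\square$

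Choose a function $\Theta$ on $[0,1]\times\mathbb R^q$ that is bounded together with its first two derivatives and satisfies $\Theta(u,x)=x^TJ(u)/|x|^2$ for $|x|\ge1/(4L)$.

**Lemma 3.** *Let $\hat F$, $\hat\tau$ and $\hat\varphi$ be computed as in (5) from $N\ge2$ independent draws from $f\in\mathcal D$. Put $\tilde\varphi=\Theta(\hat F,\hat\tau)$. Then*

$$\sup_y|E\tilde\varphi(y)-\varphi_f(y)|\le C/N,\qquad\sup_yE\{\tilde\varphi(y)-\varphi_f(y)\}^2\le C/N.$$

*For large $N$, $\tilde\varphi=\hat\varphi$ whenever at least $3N/4$ of the draws lie in $[-L,L]$.*

**Proof.** Let $s=N^{-1/2}$ and let $k_s$ be the uniform density on $[-s,s]$. Define $\tau^\circ$ as $\hat\tau$, with $F$ in place of $\hat F$.

Given $y_1$ and $y_2$, the variable $\hat F(y_1)$ has mean $F(y_1)+O(1/N)$ and variance at most $1/N$. Also $Ek_s(y_1-y_2)\le L$. Hence $|E\hat\tau-E\tau^\circ|\le C/N$.

Write $\delta_av=v(\cdot+a)-v$ and $w=J'(F)f$. Condition (C2) gives $\|\delta_aw\|_2\le C|a|$. Since $k_s$ is symmetric,

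$$E\tau^\circ-\tau(f)=-\frac12\int k_s(a)\langle\delta_aw,\delta_af\rangle\,da=O(s^2)=O(1/N).$$

Let $U$ be the average of $k_s(y_i-y_l)$ over $i\ne l$. Both $U$ and $\tau^\circ$ are U-statistics whose kernels have bounded first projections and second moments $O(1/s)$. Their variances are thus $O(N^{-1}+N^{-2}s^{-1})=O(1/N)$. Furthermore $|\hat\tau-\tau^\circ|\le CU\|\hat F-F\|_\infty$, and

$$E(U^2\|\hat F-F\|_\infty^2)\le2(EU)^2E\|\hat F-F\|_\infty^2+2\operatorname{var}U\le C/N .$$

So $(\hat F(y),\hat\tau)$ has bias and mean squared error $O(1/N)$, uniformly in $y$. Taylor's formula for $\Theta$ proves the two bounds.

For the last claim, cover $[-L,L]$ by at most $3L/s$ disjoint intervals of length $s$. By the Cauchy–Schwarz inequality, at least $3N^2s/(16L)-N$ ordered pairs share an interval. Hence

$$\hat\tau_1\ge\sqrt3\,\{3/(16L)-N^{-1/2}\}\ge1/(4L)$$

for large $N$. $\square$

**Lemma 4.** *Condition on the cells in which the $T_i$ fall. Consider $k\le B$ consecutive cells, numbered $1,\dots,k$, with $\|f_{(j+1)}-f_{(j)}\|\le Cb^{\gamma_0}$. Suppose that each fold of each cell has at least $N\ge2$ observations. Define $\tilde D_j$ by (6), with $\tilde\varphi$ in place of $\hat\varphi$. Then*

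$$\sum_{j<k}\tilde D_j=\sum_{j<k}\tfrac12\langle\varphi_j+\varphi_{j+1},f_{(j+1)}-f_{(j)}\rangle+\xi_k-\xi_1+R,\qquad ER^2\le\frac{CB}N\Big(b^{2\gamma_0}+\frac1N\Big).$$

**Proof.** The case $k=1$ is trivial. Under the conditioning, the samples in different cells and folds are independent, and those in cell $j$ have density $f_{(j)}$.

It suffices to treat one value of $e$ and then average. Write $\tilde\varphi_j=\tilde\varphi_j^{1-e}$, and let $\eta_j$ be the signed measure $d\hat F_j^e-f_{(j)}\,dy$. The remainder is $R'+R''$, where

$$R'=\sum_{j<k}\tfrac12\langle\tilde\varphi_j-\varphi_j+\tilde\varphi_{j+1}-\varphi_{j+1},\,f_{(j+1)}-f_{(j)}\rangle$$

and, by summation by parts, $R''=\sum_{j\le k}\int\psi_j\,d\eta_j$. Here $\psi_j=\frac12(\tilde\varphi_{j-1}-\tilde\varphi_{j+1})$ for $1<j<k$, and

$$\psi_1=\varphi_1-\tfrac12(\tilde\varphi_1+\tilde\varphi_2),\qquad\psi_k=\tfrac12(\tilde\varphi_{k-1}+\tilde\varphi_k)-\varphi_k .$$

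Grouping by cells writes $R'$ as a sum of independent terms $\langle\tilde\varphi_j-\varphi_j,v_j\rangle$, where $v_j$ is nonrandom and $\|v_j\|_1\le Cb^{\gamma_0}$. By Lemma 3,

$$\operatorname{var}R'\le CBb^{2\gamma_0}/N,\qquad(ER')^2\le CB^2b^{2\gamma_0}/N^2\le CB/N^2.$$

The functions $\psi_j$ depend only on fold $1-e$. By Lemmas 1 and 3, $\sup_yE\psi_j^2(y)\le C(b^{2\gamma_0}+1/N)$. Given that fold, the terms of $R''$ are independent and centered, with variances at most $\langle\psi_j^2,f_{(j)}\rangle/N$. Summing these variances completes the proof. $\square$

**Proof of Theorem 1.** Put $N=nb/(4L)$. Let $\Omega_n$ be the event that each fold of each cell has at least $N$ observations, and that at least three quarters of its responses lie in $[-L,L]$. Binomial tail bounds give $P(\Omega_n^c)\le CBe^{-cnb}\to0$.

On $\Omega_n$ we may replace $\hat\varphi$ by $\tilde\varphi$ and $S$ by $S_L$. We bound the remainder of this modified procedure, conditionally on any allocation to cells in which all counts are at least $N$.

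The bound in Lemma 4 is $C(b^{2\gamma_0-2}/n+n^{-2}b^{-3})$. For $\gamma\ge1$ its first term is $1/n$. For $\gamma<1$ that term equals $b^{1/2}\cdot b^{2\gamma-1}\cdot n^{-1}b^{-3/2}\le\rho_n^2$. Lemmas 2 and 4 therefore give

$$Z_k-Z_1=\bar m_k-\bar m_1+\xi_k-\xi_1+O_{L^2}(\rho_n).$$

Subtract the average over $k$. Since $b\sum_k\xi_k=O_{L^2}(n^{-1/2})$, we obtain

$$Z_k=\bar m_k+\xi_k+\Big(b\sum_lZ_l-\int_0^1m\Big)+O_{L^2}(\rho_n).$$

By Taylor's formula, the independent variables $S_L(\hat F_l^e)$ estimate $S(f_{(l)})$ with bias and variance $O(1/N)$. As in (A.2), $S(f_{(l)})$ differs from the cell average of $S(f_t)$ by $O(b^{2\gamma_0})$. By Step 3 and (4), the term in parentheses is thus $O_{L^2}(n^{-1/2}+N^{-1}+b^{2\gamma_0})$, which is $O_{L^2}(\rho_n)$. $\square$

**Proof of Theorem 2.** Since $\gamma^*(\beta)<5/4$, we may lower $\gamma$ if necessary and assume $\gamma<3/2$. We have $b\asymp(h\log n/n)^{1/3}$. Thus $nb/\log n\to\infty$, and $b/h\to0$ because $\beta>1/2$.

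Next, $n^{-2}b^{-3}\asymp1/(nh\log n)$. Also $b^{2\gamma-1}=o\{(nh)^{-1/2}\}$ as soon as $(2\gamma-1)(2\beta+2)>3\beta$, which is the condition $\gamma>\gamma^*(\beta)$. Hence $\rho_n=o\{(nh)^{-1/2}\}$.

The weights vanish for $|t_k-t_0|>h$. Convergence of Riemann sums gives, uniformly in $k$,

$$W_k=bh^{-1-r}\big[K_r\{(t_k-t_0)/h\}+o(1)\big].\tag{A.4}$$

In particular $\sum_k|W_k|\le Ch^{-r}$. Further, $|\bar m_k-m(t_k)|\le Cb^{\min(\beta,2)}$ and $b^2\le\rho_n$. Theorem 1 yields

$$\hat m^{(r)}(t_0)-\sum_kW_km(t_k)=\sum_kW_k\xi_k+O_p\{h^{-r}(\rho_n+b^\beta)\}.\tag{A.5}$$

The remainder is negligible because $b^\beta=o(h^\beta)$ and $h^\beta\asymp(nh)^{-1/2}$.

Let $N_k^e$ be the cell counts. Given the allocation to cells,

$$\operatorname{var}\xi_k=\tfrac14V_q(f_{(k)})\,(1/N_k^0+1/N_k^1).$$

Uniformly over the window, $N_k^e=\{1+o_p(1)\}nb\pi(t_0)/2$ and $V_q(f_{(k)})/V_q(f_{t_0})\to1$. By (A.4), the conditional variance of $\sum W_k\xi_k$ is asymptotic to the variance in the theorem. Each observation contributes a term bounded by $C/(nh^{1+r})$, which is of smaller order than the standard deviation. The Lindeberg–Feller theorem completes the proof. $\square$

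**Proof of Theorem 3.** The field $A$ is twice continuously differentiable, and so are $\Delta$ and $m$. If $t_k$ is the center of cell $k$, then $f_{(k)}=f_{t_k}+O(b^2)$ in $\mathbb X$ and $\varphi_k=u_{t_k}+O(b^2)$ in $L^\infty$.

Consider a straight run of at most $B$ cells. As in Lemma 2, these two replacements change the deterministic sum in Lemma 4 by $O(b^2)$. Each resulting term $\frac12\langle u_{t_j}+u_{t_{j+1}},f_{t_{j+1}}-f_{t_j}\rangle$ equals the line integral of $A$ from $t_j$ to $t_{j+1}$, up to $O(b^3)$.

A path consists of at most $d$ runs, and the $\xi$ terms cancel at the corners. Apply Lemma 4 with $\gamma_0=1$ and $N=nb^d/(4L)$. On the analogue of $\Omega_n$,

$$\hat\Delta_{lk}=\Delta(t_l,t_k)+\xi_k-\xi_l+O_{L^2}(\rho),\qquad\rho^2=b^4+\frac bN+\frac1{bN^2}+\frac1n .$$

Average over $l$, use the midpoint rule in (7), and treat the trimmed means as in Theorem 1. This gives $Z_k=m(t_k)+\xi_k+O_{L^2}(\rho)$.

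Since $N\asymp h^{-4}(\log n)^{-d}$, we have $\rho=o(h^2)=o\{(nh^d)^{-1/2}\}$. A Taylor expansion of $m$ and the central limit argument of Theorem 2 finish the proof. $\square$

**Proof of Theorem 4.** Write $V=V_q(g)$. For small real $x$, put

$$g_x=(1+x\varphi_g)g,\qquad M(x)=\int_0^x\langle\varphi_{g_z},\varphi_gg\rangle\,dz .$$

The function $\varphi_g$ is bounded and Lipschitz, so $g_x\in\mathcal D$ for small $x$. By Lemma 1 and (3), $M$ is smooth and $M'(0)=V$.

Let $\chi$ be smooth with compact support. Set

$$x(t)=\kappa(nh)^{-1/2}\chi\{(t-t_0)/h\},\qquad f_t=g_{x(t)}.$$

By (4), the rank regression curve is $M\{x(t)\}+S(g)+c_n$, where the constant $c_n$ is $O\{h(nh)^{-1/2}\}$. The $j$th derivatives of $x$ and $M\circ x$ are $O(\kappa h^{\beta-j})$. Since $\gamma\le\beta$, this law belongs to $\mathcal P(\beta,\gamma,L)$ for a small fixed $\kappa>0$.

Compare it with the law $f_t\equiv g$. The log likelihood ratio is $\sum_i\log\{1+x(T_i)\varphi_g(Y_i)\}$. Under $f_t\equiv g$ it converges to $N(-\lambda^2/2,\lambda^2)$, where $\lambda^2=\kappa^2\pi(t_0)V\int\chi^2$.

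By (A.4), the two centerings, multiplied by $\sqrt{nh^{1+2r}}$, differ by $\kappa V\int K_r\chi+o(1)$. The Neyman–Pearson lemma, applied to tests that threshold $\tilde m$, gives $\kappa V|\int K_r\chi|\le\lambda\sqrt v$. Letting $\chi\to K_r$ in $L^2$ proves the theorem.

For Remark 3, tilt $g$ by any bounded Lipschitz $\psi$ with $\langle\psi,g\rangle=0$. The mean moves by $x\operatorname{cov}\{Y,\psi(Y)\}$. The argument then gives the bound with $\operatorname{cov}^2\{Y,\psi(Y)\}/E\psi^2(Y)$ in place of $V$, and the supremum of this ratio is $\operatorname{var}(g)$. $\square$

**Proof of Theorem 5.** For the upper bound, apply Theorem 1 with $\gamma'$. The stated choice of $B$ gives $b/h\to0$ and $\rho_n\asymp n^{-(4\gamma'-2)/(4\gamma'+1)}=O(\delta_n)$. In (A.5), with $r=0$, the main term is $O_p\{(nh)^{-1/2}\}$. The smoothing bias is $O(h^\beta)$. The total error is therefore $O_p(\delta_n)$.

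For the lower bounds take $\pi=1$. Let $g$ be the standard logistic density, with distribution function $G$. It satisfies the conditions of Theorem 4 because $L\ge3$. The two contiguous sequences in the proof of that theorem, with $\chi(0)\ne0$, give the lower bound $n^{-\beta/(2\beta+1)}$. We obtain the other term in three steps.

*Step 1: the change of $m$ around a loop.* Put $\zeta=(J_{q+1},J_{q+2})^T$ and $\Xi(u)=\int_0^u\zeta$. For small $x\in\mathbb R^2$, redefine $g_x=\{1+x^T\zeta(G)\}g$. Its distribution function is $G+x^T\Xi(G)$.

Along a smooth path $x(t)$, formula (4) gives $m'=\alpha(x)^T\dot x$, where

$$\alpha(x)=\int_0^1\big[w(x)^TJ\{u+x^T\Xi(u)\}\big]\,\zeta(u)\,du,\qquad w(x)=\frac{\tau(g_x)}{|\tau(g_x)|^2}.$$

For the logistic law $-g'/g=J_1(G)/\sqrt3$, so $w(0)^TJ'\equiv6$. The components of $J$ are orthogonal to those of $\zeta$. Hence

$$\alpha(x)=6\int_0^1(x^T\Xi)\,\zeta\,du+O(|x|^2)=c_0(-x_2,x_1)^T+O(|x|^2),$$

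where $c_0=6\int\Xi_1\zeta_2$ and the second equality follows by integration by parts. The polynomial $\Xi_1$ has degree exactly $q+2$, so $c_0\ne0$.

Choose a smooth $z:[0,1]\to\mathbb R^2$ that vanishes near $0$, $1/2$ and $1$, satisfies $z(s+1/2)=-z(s)$ for $s\le1/2$, and has $c_0\int(z_1\dot z_2-z_2\dot z_1)=1$. The change of $m$ around the loop $az$ is

$$H(a)=\int_0^1\alpha(az)^Ta\dot z\,ds=a^2+O(|a|^3).$$

Exchanging the two halves of the loop shows that $H(-a)=H(a)$ exactly.

*Step 2: many small loops.* Let $Q(t)=t$ if $t_0\ne1/2$, and $Q(t)=t+t^2$ otherwise. In both cases $Q(t_0)\ne\int_0^1Q$. For a small fixed $\kappa\in(0,1]$, put

$$B=\lceil n^{2/(4\gamma+1)}\rceil,\qquad b=1/B,\qquad a=\kappa b^\gamma,\qquad\theta=a^2/b .$$

The constants below do not depend on $\kappa$. By continuity of $H$, for large $n$ there are numbers $a_j\asymp a$ with

$$H(a_j)=\theta\{Q(jb)-Q(jb-b)\}.$$

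For $\omega\in\{-1,1\}^B$ define $x_\omega(t)=\omega_ja_jz(t/b-j+1)$ on $I_j$, and put

$$d_\omega(t)=\theta Q(t)-\int_0^t\alpha(x_\omega)^T\dot x_\omega,\qquad f_t^\omega(y)=g_{x_\omega(t)}\{y-d_\omega(t)\}.$$

Because $H$ is even, $d_\omega$ vanishes at all cell boundaries, and on $I_j$ it depends only on $\omega_j$. For $i=0,1,2$, the $i$th derivatives of $x_\omega$ and $d_\omega$ are $O(ab^{-i})$ and $O(a^2b^{-i})$, respectively.

The map $(x,d)\mapsto g_x(\cdot-d)$ is smooth into $\mathbb X$. Hence $t\mapsto f_t^\omega-g$ has $C^\gamma$ norm $O(ab^{-\gamma})=O(\kappa)$. Conditions (C2) and (C3) therefore hold for small $\kappa$ and large $n$.

By uniqueness in Proposition 1, adding $d_\omega(T)$ to the response adds $d_\omega$ to the curve. The curve of $f^\omega$ is consequently

$$m_\omega=\theta\Big(Q-\int_0^1Q\Big)+\int_0^1S(f_t^\omega)\,dt .$$

Here $S(f_t^\omega)=d_\omega(t)+S(g_{x_\omega(t)})$. Since $S(g)=0$ and $\int x_\omega=0$, the last integral is $O(a^2)=o(\theta)$. Thus (C4) holds and, for every $\omega$,

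$$|m_\omega(t_0)|\ge c\,\theta\asymp\kappa^2n^{-(4\gamma-2)/(4\gamma+1)}.\tag{A.6}$$

In contrast, the law $f_t\equiv g$ has $m=0$.

*Step 3: the loops cannot be detected.* We use the standard second moment method for mixtures. Let $P_0$ be the law of the sample under $f_t\equiv g$, and let $\bar P$ be the uniform mixture of its laws under the $f^\omega$. Since $|g'/g|\le1$ and $\zeta(G)$ is bounded and Lipschitz,

$$f_t^\omega(y)/g(y)=1+x_\omega(t)^T\zeta\{G(y)\}+O(a^2)\tag{A.7}$$

uniformly. For independent uniform sign vectors $\omega$ and $\omega'$, put

$$X_j=\int_{I_j}\int\frac{(f_t^\omega-g)(f_t^{\omega'}-g)}g\,dy\,dt .$$

The $X_j$ are independent. By (A.7), $|X_j|\le Cba^2$ and

$$EX_j=\int_{I_j}\int\frac{(E_\omega f_t^\omega-g)^2}{g}\,dy\,dt\le Cba^4 .$$

Since $1+\sum_jX_j\ge0$, Hoeffding's lemma gives

$$1+\chi^2(\bar P,P_0)=E\Big(1+\sum_jX_j\Big)^n\le\prod_jEe^{nX_j}\le\exp(Cna^4+Cn^2ba^4)\le\exp(C\kappa^4).$$

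For small $\kappa$, the total variation distance between $\bar P$ and $P_0$ is at most $1/2$. By (A.6), every estimator then has error at least $c\theta/2$, with probability at least $1/4$, under one of these laws. $\square$
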